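# Sharp worst-case uniform rates for the weighted average of conditional artificial data points with an arbitrary modulus of continuity

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider Nadaraya–Watson averages of artificial data points $\gamma_t(Z_i|x)$ that are monotone in $t$ and depend on the point $x$ at which the average is computed. Heuchenne (2007) obtained the almost sure uniform rate $(\log n/nh)^{1/2}$ when this dependence is Lipschitz. We allow any modulus of continuity $\omega$. We assume i.i.d. data with more than two conditional moments, a continuous positive design density on a cube of $\mathbb R^d$, a compactly supported Lipschitz kernel, and a suitable range of bandwidths below a negative power of $n$. The stochastic error is then bounded by the term given by the law of the logarithm plus a second term computed from $\omega$ and the kernel. For $[0,1]$-valued data points with modulus $\omega$, this sum is the exact worst-case almost sure error, constant included. For polynomial bandwidths, the usual rate is guaranteed if and only if $\int_0^r\omega(e^{-s})s^{-1/2}ds=O((\log r)^{1/2})$. When this condition fails, no estimator attains the usual minimax rate for twice differentiable conditional means.

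**KEY WORDS:** Chaining; Kernel estimation; Law of the logarithm; Minimax rate; Nonparametric regression.

# 1 Introduction

A censored or missing response is often replaced by an artificial data point with the same conditional mean (Buckley and James, 1979; Cheng, 1994; Fan and Gijbels, 1994). The replacement usually involves a conditional distribution, so it may depend on the covariate value $x$ at which one smooths.

To describe this situation, let $(X_i,Z_i)$ be independent copies of $(X,Z)$. Here $X\in\mathbb R^d$, and $Z$ takes values in a standard Borel space and includes any censoring indicator. For data points $\gamma_t(Z|x)$ indexed by $t$ in an interval $I$, put $m_t(u|x)=E[\gamma_t(Z|x)\mid X=u]$. The target $m_t(x)=m_t(x|x)$ is estimated on a compact cube $R_X$ by the weighted average estimator (W.A.E.)

$$\hat m_t(x,h)=\sum_{i=1}^nW_i(x,h)\gamma_t(Z_i|x),\qquad W_i(x,h)=\frac{K((x-X_i)/h)}{\sum_{j=1}^nK((x-X_j)/h)}.\tag{1.1}$$

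Its stochastic error is $\hat m_t-\bar m_t$, where $\bar m_t(x,h)=\sum_iW_i(x,h)m_t(X_i|x)$.

Härdle, Janssen and Serfling (1988) found strong uniform rates for monotone families that do not depend on $x$. Heuchenne (2007, Theorem 3.3) extended them to Lipschitz dependence on $x$. For data points $c_\varphi(x)\varphi(Z)+d_\varphi(x)$, with $\varphi$ in a Vapnik–Červonenkis (VC) class, Einmahl and Mason (2000) found the exact constant. Einmahl and Mason (2005) made the rate uniform in the bandwidth, and Varron and Van Keilegom (2011) did the same for the constant. Mason and Swanepoel (2011) treated general classes of VC type. Kristensen (2009) allowed smooth dependence on a parameter, and Escanciano, Jacho-Chávez and Lewbel (2014) allowed infinite-dimensional classes under entropy conditions. These papers give sufficient conditions for the usual behaviour. To our knowledge, it was not known how much regularity in $x$ this behaviour requires, or what replaces it for less regular data points.

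We answer both questions for regularity measured by a modulus of continuity $\omega$. Put

$$\Phi(r)=\int_0^r\omega(e^{-s})s^{-1/2}\,ds.$$

Under the assumptions of Section 2, Section 3 bounds the stochastic error, almost surely and uniformly in $x,t,h$, by two terms of total order

$$\frac{(\log n)^{1/2}+\Phi(nh^d)}{(nh^d)^{1/2}}.\tag{1.2}$$

Section 4 shows that, for $[0,1]$-valued data points with modulus $\omega$, a single distribution attains the sum of the two terms with their exact constants. It follows that, for polynomial bandwidths, the usual rate is guaranteed precisely when

$$\Phi(r)=O\big((\log r)^{1/2}\big),\qquad r\to\infty.\tag{1.3}$$

This is weaker than every Hölder condition. It is also strictly weaker than the entropy condition $\Phi(\infty)<\infty$ in the central limit theorem of Jain and Marcus (1975). Section 4 further gives a minimax bound, which shows that changing the estimator does not remove the second term.

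Several ideas in the proofs are borrowed. The first term is handled by the blocking and discretization scheme of Einmahl and Mason (2000). The order of the second is that of a truncated entropy integral (Dudley, 1967). Its constant comes from the two-point laws that are extremal in Hoeffding's (1963) lemma and in the sharp Pinsker inequality (Fedotov, Harremoës and Topsøe, 2003). We link these laws across scales by a martingale and use a second moment argument familiar from generalized random energy models (Derrida, 1985). The minimax bound hides a path in a tree, as in Arias-Castro, Candès, Helgason and Zeitouni (2008).

# 2 Examples and Assumptions

We write $|\cdot|$ for the maximum norm and fix a compact cube $U$ containing $R_X$ in its interior. A *modulus* is a continuous, nondecreasing, subadditive function $\omega$ on $[0,\infty)$ with $\omega(0)=0$.

### Example 2.1 (Location functionals with a continuous score)

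Let $G(\cdot|x)$ be the conditional distribution function of $Y$. Heuchenne (2007) uses the data points $Y\varphi(G(Y|x))$ for the location functional with score $\varphi$. Suppose only that $\varphi$ is continuous on $[0,1]$ and that $x\mapsto G(\cdot|x)$ is continuous for the supremum norm. Then (A1) below holds with $L(y)=|y|$ and

$$\omega(\delta)=\sup_y\sup_{|x-x'|\le\delta}|\varphi(G(y|x))-\varphi(G(y|x'))|.$$

### Example 2.2 (Missing responses with auxiliary information)

Suppose $Y$ is observed when $\Delta=1$ and is missing at random given $X$ and an auxiliary variable $V$ of any dimension. With $G(t|v,x)=P(Y\le t\mid V=v,X=x)$, the data points

$$\gamma_t(Z|x)=\Delta I(Y\le t)+(1-\Delta)G(t|V,x)$$

have target $P(Y\le t\mid X=x)$. They take values in $[0,1]$. They satisfy (A1) with $L\equiv1$ if $G$ has modulus $\omega$ in $x$.

### Example 2.3 (Curves as responses)

Let $Z$ be a random element of

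$$\mathcal H=\{z:U\to[0,1]\ :\ |z(x)-z(x')|\le\omega(|x-x'|)\text{ for all }x,x'\},$$

and let $\gamma(Z|x)=Z(x)$, with no index $t$. Our lower bounds are of this form.

We use the following assumptions.

**(A1)** $|\gamma_t(z|x)-\gamma_t(z|x')|\le L(z)\,\omega(|x-x'|)$ for all $z$, all $t\in I$ and all $x,x'\in U$, where $\omega$ is a modulus and $L$ is measurable.

**(A2)** $\gamma_t(z|x)$ is measurable in $z$ and nondecreasing in $t$.

**(A3)** A measurable function $F(z)$ bounds $L(z)$ and every $|\gamma_t(z|x)|$. Either $\sup_{u\in U}E[F^p(Z)\mid X=u]<\infty$ for some $p\in(2,\infty)$, or $F$ is bounded, in which case we set $p=\infty$.

**(A4)** On $U$, $X$ has a continuous positive density $f$.

**(A5)** $K$ is Lipschitz, vanishes outside $[-1,1]^d$, and has integral one.

**(A6)** The bandwidth lies in $H_n=[h_n,n^{-\eta}]$, where $0<\eta<1/d$. If $p<\infty$, then $nh_n^d\ge n^{2/p}$. If $p=\infty$, then $nh_n^d/\log n\to\infty$.

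The last assumption concerns only the bias.

**(A7)** $K$ is symmetric and $f$ is Lipschitz on $U$. The functions $u\mapsto m_t(u|x)$ are twice differentiable on $U$, with first and second derivatives bounded uniformly in $t$ and $x$.

# 3 Strong uniform consistency of the weighted average under an arbitrary modulus

We first bound the error on a grid of polynomial size and then bound its oscillation inside the cells of the grid. Each step produces one term of the final result.

Write $N=nh^df(x)$. Let $\sigma\ge0$ be any continuous function on $U$ such that $\operatorname{Var}(\gamma_t(Z|u)\mid X=u)\le\sigma^2(u)$ for all $t$ and $u$. Define

$$a(y)=\frac y{e^y-1},\qquad\psi(y)=a(y)-1-\log a(y),\qquad\Psi(\lambda)=\int\psi(\lambda|K(v)|)\,dv,$$

with $a(0)=1$, and

$$\tau(s)=\inf_{\lambda>0}\frac{s+\Psi(\lambda)}\lambda,\qquad\Omega(N)=\int_0^\infty\omega(e^{-Ns/d})\,d\tau(s).\tag{3.1}$$

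By Lemma A.1, $\tau$ increases from $0$ to $\|K\|_1$, and $\Omega(N)\asymp N^{-1/2}\Phi(N)$. Dominated convergence gives $\Omega(N)\to0$ for every modulus.

Cut $R_X$ into cells along the dyadic grid of mesh $2^{-\lceil5\log_2n\rceil}$. Mark one point in each cell, and let $\pi_n(x)$ be the marked point in the cell of $x$. Put

$$S_n(x,t,h)=\sum_{i=1}^nK\Big(\frac{x-X_i}h\Big)\{\gamma_t(Z_i|x)-m_t(X_i|x)\}.$$

**Proposition 3.1** *Assume (A1)–(A6) and let $\varepsilon>0$. Almost surely, for all large $n$, all marked points $x$, all $t\in I$ and all $h\in H_n$,*

$$|S_n(x,t,h)|\le(\sigma(x)+\varepsilon)\|K\|_2(2N\log h^{-d})^{1/2}.$$

**Proposition 3.2** *Assume (A1)–(A6). There is a nonrandom constant $\kappa$, equal to $1$ when $L\equiv1$, such that the following holds for every $\varepsilon>0$. Almost surely, for all large $n$ and all $x\in R_X$, $t\in I$, $h\in H_n$,*

$$|S_n(x,t,h)-S_n(\pi_n(x),t,h)|\le(\kappa+\varepsilon)N\Omega(N)+\varepsilon(N\log n)^{1/2}.$$

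**Theorem 3.3** *Assume (A1)–(A6), let $\kappa$ be as in Proposition 3.2, and let $\varepsilon>0$. Almost surely, for all large $n$ and all $x\in R_X$, $t\in I$, $h\in H_n$,*

$$|\hat m_t(x,h)-\bar m_t(x,h)|\le(\sigma(x)+\varepsilon)\|K\|_2\Big(\frac{2\log h^{-d}}N\Big)^{1/2}+(\kappa+\varepsilon)\,\Omega(N).\tag{3.2}$$

*If (A7) also holds, then almost surely, uniformly in $h\in H_n$,*

$$\sup_{x\in R_X}\sup_{t\in I}|\hat m_t(x,h)-m_t(x)|=O\Big(\frac{(\log n)^{1/2}+\Phi(nh^d)}{(nh^d)^{1/2}}+h^2\Big).\tag{3.3}$$

**Remark 3.4 (Lipschitz data points)** The conclusion of Heuchenne's Theorem 3.3 for the W.A.E. follows from (3.3), which extends to finite linear combinations of monotone families by the triangle inequality.

In that paper $d=1$, and at each $x$ there is a Lipschitz constant $L_0(z|x)$ whose sixth moment is bounded in $x$. Let $x_{kj}$, $0\le j\le2^k$, be equally spaced in $R_X$. Comparing two points at distance of order $2^{-k}$ with a neighbouring $x_{kj}$ gives (A1) with

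$$\omega(\delta)=\delta^{1/2},\qquad L=C\sup_k2^{-k/2}\max_jL_0(\cdot|x_{kj}).$$

Here $\Phi$ is bounded and $EL^6\le C\sum_k2^{-3k}(2^k+1)<\infty$. Extend $\gamma_t(z|\cdot)$ to $U$ by its values at the endpoints. The envelope at one point $x$, plus a multiple of $L$, gives an $F$ with six moments.

That paper also assumes that the density of $X$ given $Z$ and its first two derivatives are bounded. We read this as holding on a neighbourhood of $R_X$, as its Taylor expansion requires. Together with $\inf_{R_X}f>0$ and the symmetry of $K$, it gives (A4), (A7), and (A3) with $p=6$. Finally, its bandwidths satisfy $n^{-2/5}\le h\le n^{-1/4}$. So (A6) holds and $h^2$ is negligible.

**Remark 3.5 (logarithmic moduli)** Let $\omega(\delta)\sim c(\log1/\delta)^{-\beta}$ as $\delta\to0$. If $\beta>1/2$, then $\Omega(N)=O(N^{-1/2})$ and the second term of (3.2) is negligible. Otherwise it dominates for polynomial bandwidths, with

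$$\Omega(N)\sim c\|K\|_2\Big(\frac d{8N}\Big)^{1/2}\log N\quad(\beta=\tfrac12),\qquad\Omega(N)\sim c\Big(\frac dN\Big)^\beta\int_0^\infty s^{-\beta}d\tau(s)\quad(0<\beta<\tfrac12).$$

The first formula follows from Lemma A.1(iv), and the second from dominated convergence.

**Remark 3.6 (scope)** No continuity in $t$ is needed, and $h$ may depend on $x$ and on the data. We do not identify the best $\kappa$ for general $L$. For the VC classes they consider, Einmahl and Mason (2005) also allow discontinuous kernels and bandwidths larger than every $n^{-\eta}$, which we do not cover.

# 4 Lower bounds for the weighted average and for arbitrary estimators

In this section (A4)–(A6) hold with $p=\infty$. We fix a sequence $a_n\in H_n$ and compute $\hat m$ and $\bar m$ with $h=a_n$. For $c>0$, put

$$r_n(c)=\|K\|_2\Big(\frac{\log a_n^{-d}}{2c\,na_n^d}\Big)^{1/2}+\Omega(c\,na_n^d),\qquad r_n=r_n\Big(\min_{R_X}f\Big).$$

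The first proposition gives the exact constant at one sample size. The second gives the exact order at all large sample sizes, for a fixed distribution without bias.

**Proposition 4.1** *Let $V\subset R_X$ be a closed cube and let $\varepsilon>0$. In Example 2.3, for every large $n$, there are conditional laws of $Z$ given $X=u$, $u\in V$, such that, whatever the conditional laws for $u\notin V$,*

$$P\Big(\sup_{x\in V}(\hat m-\bar m)\ge(1-\varepsilon)\,r_n\big(\max_Vf\big)\Big)\ge1-\varepsilon.$$

**Proposition 4.2** *In Example 2.3, there are a constant $c>0$ and a curve $Z$ independent of $X$, so that $\bar m=m$, for which $P(\sup_{R_X}|\hat m-m|\ge c\,r_n)\to1$.*

**Theorem 4.3** *Every $[0,1]$-valued family satisfying (A2), and (A1) with $L\equiv1$, obeys*

$$\limsup_{n\to\infty}\ r_n^{-1}\sup_{x\in R_X}\sup_{t\in I}|\hat m_t-\bar m_t|\le1\quad\text{a.s.}$$

*In Example 2.3, there is a conditional law of $Z$ given $X$, not depending on $n$, for which equality holds almost surely. The law can be chosen so that equality also holds with $n$ restricted to any prescribed infinite set.*

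Let $\mathcal P$ be the set of laws in Example 2.3 for which $X$ has the given distribution and every function $u\mapsto m(u|x)$ is twice differentiable, with first and second partial derivatives bounded by one.

**Theorem 4.4** *There is a constant $c>0$, depending only on $\omega,f,K,d,\eta$, such that*

$$\liminf_{n\to\infty}\ \inf_{\tilde m}\sup_{P\in\mathcal P}P\Big(\sup_{R_X}|\tilde m-m|\ge c\min(a_n^2,r_n)\Big)\ge\frac12,$$

*where the infimum is over all estimators. If $K$ is symmetric, $f$ is Lipschitz and $a_n^2\asymp r_n$, then the W.A.E. attains this order in probability, uniformly over $\mathcal P$.*

**Corollary 4.5** *Suppose that $na_n^d\ge n^{\eta'}$ for some $\eta'\in(0,1)$. Consider all families and conditional laws satisfying (A1)–(A3) with the given $\omega$ and with $p\ge2/\eta'$.*

*(i) The bound $\sup_{x,t}|\hat m_t-\bar m_t|=O((\log n/na_n^d)^{1/2})$ a.s. holds for all of them if and only if (1.3) holds.*

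*(ii) At $h=a_n$, the second term of (3.2) can be deleted for all of them if and only if $\Phi(r)=o((\log r)^{1/2})$.*

*(iii) If $f$ is Lipschitz, some estimator attains the rate $(\log n/n)^{2/(4+d)}$ of Stone (1982) in probability, uniformly over $\mathcal P$, if and only if (1.3) holds.*

**Remark 4.6 (the critical modulus)** Let $\omega(\delta)\sim c\{\log(1/\delta)\log\log(1/\delta)\}^{-1/2}$, so that $\Phi(r)\sim2c(\log r)^{1/2}$. Take $a_n^d=n^{-\alpha}$ with $0<\alpha<1$. The usual rate survives, but its constant changes. In the setting of Theorem 4.3, the largest possible value of $\limsup(na_n^d/\log n)^{1/2}\sup_{x,t}|\hat m_t-\bar m_t|$ is

$$\frac{\|K\|_2}{(2\min_{R_X}f)^{1/2}}\Big(\sqrt\alpha+c\sqrt{d(1-\alpha)}\Big).$$

**Remark 4.7 (slower minimax rates)** If $\omega(\delta)\sim c(\log1/\delta)^{-\beta}$ with $0<\beta<1/2$ and $f$ is Lipschitz, the minimax rate over $\mathcal P$ is $n^{-2\beta/(2+d\beta)}$. The W.A.E. with a symmetric kernel attains it at $a_n=n^{-\beta/(2+d\beta)}$.

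# Appendix: Proofs of main results

Constants $C,c>0$ are nonrandom and may change from line to line. They do not depend on $n,x,t,h$, and they depend on $\varepsilon$ only when written $C_\varepsilon$. Put $\nu=d\eta$, so that $\nu\log n\le\log h^{-d}\le\log n$ on $H_n$ for large $n$. We write $K_i=K((x-X_i)/h)$ and $E_ig=E[g(Z_i)\mid X_i]$.

We use Bernstein's inequality in its maximal form. If the $Y_i$ are independent and centered, with $|Y_i|\le B$ and $\sum_{i\le n}EY_i^2\le v$, then

$$P\Big(\max_{j\le n}\sum_{i\le j}Y_i>(2vy)^{1/2}+By\Big)\le e^{-y},\qquad y>0.\tag{A.1}$$

Let $b(y)=a(y)+y=e^ya(y)$. On $[0,\infty)$, $a$ decreases and $b$ increases, both starting from $1$. Put

$$\chi(y)=y\psi'(y)-\psi(y),\qquad J(\lambda)=\int\chi(\lambda|K|)=\lambda\Psi'(\lambda)-\Psi(\lambda).$$

Let $\mu$ be the finite measure on $(0,\infty)$ with $\mu((\ell,\infty))=\omega(e^{-\ell/d})$.

**Lemma A.1**

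*(i) If $Y$ takes values in an interval of length $y$, then $\log Ee^{Y-EY}\le\psi(y)$.*

*(ii) If $y>0$ and $\zeta\in\{a(y),b(y)\}$ has mean one, then*

$$E[(\zeta-1)I(\zeta=b(y))]=\psi'(y),\qquad E[\zeta\log\zeta]=\chi(y).$$

*The functions $\psi(y)/y^2$, $\psi'(y)/y$ and $\chi(y)/y^2$ extend to positive continuous functions on $[0,\infty)$.*

*(iii) For $s>0$, the equation $J(\lambda)=s$ has a smallest solution $\lambda(s)$. It is nondecreasing in $s$, it attains the infimum in (3.1), and $\tau(s)=\Psi'(\lambda(s))$. The function $\tau$ is concave and nondecreasing, and*

$$\tau(s)\le\min\{\|K\|_2(s/2)^{1/2},\|K\|_1\},$$

*with asymptotic equality as $s\to0$ and as $s\to\infty$.*

*(iv) We have $\Omega(N)=\int\tau(\ell/N)\,\mu(d\ell)\asymp N^{-1/2}\Phi(N)$. The function $\Omega(N)$ is nonincreasing and $N\Omega(N)$ is nondecreasing. If $\Phi$ is slowly varying, then $\Omega(N)\sim\|K\|_2(d/8N)^{1/2}\Phi(N)$.*

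**Proof.** Direct maximization gives

$$\psi(y)=\max_{0\le q\le1}\{\log(1-q+qe^y)-qy\},$$

with maximizer $q=(1-a(y))/y$. Convexity of the exponential function now gives (i). The formula shows that $\psi$ is convex and that $\psi(y)\le y$. Hoeffding's lemma gives $\psi(y)\le y^2/8$.

In (ii), $P(\zeta=b)=(1-a)/y$. Since $a'/a=(1-b)/y$, we have

$$\psi'=(1-a)(b-1)/y,\qquad\chi=(1-a)b+\log a,$$

and these are the two stated expectations. Both are positive for $y>0$, the second by Jensen's inequality. The extensions to zero exist because $\psi$ is analytic and $\psi(y)\sim y^2/8$.

By convexity, $\chi$ is nondecreasing. Also $\chi(y)=\log y+o(1)$ at infinity. Thus $J$ increases continuously from $0$ to $\infty$. The derivative of $(s+\Psi(\lambda))/\lambda$ is $(J(\lambda)-s)/\lambda^2$, which proves the assertions about $\lambda(s)$.

The function $\tau$ is an infimum of increasing affine functions, and its upper bounds follow from those on $\psi$. As $s\to0$, we have $\lambda(s)\to0$, and $\Psi(\lambda)\sim\lambda^2\|K\|_2^2/8$ near zero. As $s\to\infty$, we have $\lambda(s)\to\infty$, and $\Psi(\lambda)/\lambda\to\|K\|_1$ at infinity. This proves (iii).

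Fubini's theorem gives the integral in (iv), and also

$$\int\min(\ell/N,s)^{1/2}\mu(d\ell)=(d/4N)^{1/2}\Phi(sN/d).$$

For each $\varepsilon>0$, (iii) provides $s',s''>0$ such that

$$(1-\varepsilon)\min(s,s')^{1/2}\le2^{1/2}\tau(s)/\|K\|_2\le\min(s,s'')^{1/2}\qquad\text{for all }s.$$

Since $\Phi(r)\le\Phi(qr)\le q^{1/2}\Phi(r)$ for $q\ge1$, both estimates of $\Omega$ follow. The monotonicity statements hold because $\tau$ is nondecreasing and concave with $\tau(0)=0$. ∎

**Lemma A.2** *The following statements hold almost surely, uniformly in $x\in R_X$, as $h\to0$ and $nh^d/\log n\to\infty$.*

*(i) For a given compactly supported Lipschitz function $\phi$,*

$$\sum_{i\le n}\phi\Big(\frac{x-X_i}h\Big)=nh^d\int\phi(v)f(x-hv)\,dv+O\big((nh^d\log n)^{1/2}\big).$$

*(ii) $N^{-1}\sum_{i\le n}\phi((x-X_i)/h)\to\int\phi$, uniformly over any bounded equicontinuous family of functions $\phi$ with a common compact support.*

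**Proof.** For (i), apply (A.1), with $y$ a large multiple of $\log n$, on a grid of mesh $n^{-3}$ in $(x,h)$, and use the Borel–Cantelli lemma. Passing to the grid changes the sum and its mean by $O(1)$. For (ii), apply (i) to a countable dense set of Lipschitz functions, and use the total boundedness of the family. ∎

Unless stated otherwise, we now condition on a design sequence for which Lemma A.2 holds. The $Z_i$ are then independent. For functions $\rho=(\rho_i)_{i\le n}$, write $\mathbb S(\rho)=\sum_i\{\rho_i(Z_i)-E_i\rho_i\}$.

**Lemma A.3** *For $t$ in an interval, let $\rho_{it}=g_{it}-g'_{it}$, where $g_{it}$ and $g'_{it}$ are nondecreasing in $t$ and bounded in absolute value by $n$. Suppose that $\rho_{it}\le\bar\rho_i$, with $\bar\rho_i$ measurable. There is a set of at most $5n^4$ measurable majorants $\rho^*$ such that, for each $t$, one of them satisfies*

$$\rho_{it}\le\rho_i^*\le\bar\rho_i,\qquad\sum_iE_i(\rho^*_i-\rho_{it})\le n^{-2}.$$

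*In particular, $\mathbb S(\rho_t)\le\mathbb S(\rho^*)+n^{-2}$.*

**Proof.** The function $t\mapsto\sum_iE_i(g_{it}+g'_{it})$ is nondecreasing, with values in $[-2n^2,2n^2]$. Split its domain into at most $5n^4$ intervals, possibly degenerate, on each of which it varies by at most $n^{-2}$. On each interval take $\rho^*_i=\min(\bar\rho_i,\sup_tg_{it}-\inf_tg'_{it})$. The suprema and infima are monotone limits along sequences, so monotone convergence gives the claim. ∎

**Truncation and discretization.** If $p=\infty$, let $T=\sup F$. Otherwise let $T=2^{\lceil\log_2n\rceil(1-\nu/2)/p}$. In both cases $T$ is constant on dyadic blocks of $n$, and (A6) gives

$$T^2\log n=o(N).\tag{A.2}$$

Put $\tilde\gamma=\gamma I(F\le T)$ and $\tilde L=LI(F\le T)$. We claim that replacing $\gamma$ by $\tilde\gamma$ changes $S_n$ by $o(N^{1/2})$, uniformly and almost surely.

Only $p<\infty$ needs an argument, and we give it unconditionally. Cover $U$ by $O(n^\nu)$ grid cubes of side $n^{-\eta}$. The probability that a given cube contains at least $r$ points $X_i\in U$, $i\le n$, with $F(Z_i)>T$ is at most

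$$(Cn^{1-\nu}T^{-p})^r\le(Cn^{-\nu/2})^r.$$

Take $r$ large and apply the Borel–Cantelli lemma. Eventually, every kernel window contains a bounded number of such points. Each contributes $o(n^{1/p})=o(N^{1/2})$, because $F(Z)I(X\in U)$ has a finite $p$th moment. The centering changes by at most $CNT^{1-p}\le CN^{1/2}n^{-\nu/4}$. This proves the claim.

Since $h\ge1/n$, moving $x$ and $h$ by at most $n^{-5}$ changes each $K_i$ by $O(n^{-4})$. The effect of this change of weights on a truncated sum is $o(1)$. Also $N$ changes by a factor $1+o(1)$, and so does $\Omega(N)$ by Lemma A.1(iv). In Propositions 3.1 and 3.2 we may therefore use $\tilde\gamma$, compute the weights $K_i$ at marked points, and restrict $h$ to a grid of $O(n^5)$ points of $H_n$.

**Proof of Proposition 3.1.** Let $\varepsilon<1$. Split each dyadic block of integers into at most $C_\varepsilon$ blocks, so that the last element $\bar n$ of the block containing $n$ satisfies $\bar n\le(1+\varepsilon)n$.

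Given $n,x,h$, let $h'$ be the integer power of $1+\varepsilon$ in $[h,(1+\varepsilon)h)$. Choose $x'$ with $|x-x'|\le\varepsilon h'$ from a fixed net of $R_X$ of size at most $C(\varepsilon h')^{-d}$. Put

$$K_i'=K\Big(\frac{x'-X_i}{h'}\Big),\qquad N'=\bar nh'^df(x')\le(1+C\varepsilon)N,\qquad g_t=\tilde\gamma_t(\cdot|x').$$

The function $t\mapsto\sum_{i\le\bar n}K_i'^2E_i(Fg_t)$ is nondecreasing and bounded in absolute value by $CN'$. Split $I$ into at most $C\varepsilon^{-2}$ intervals on which it varies by at most $\varepsilon^2N'$, and choose a point $t'$ in each. Since $(g_t-g_{t'})^2\le2F|g_t-g_{t'}|$, for $t$ in the interval of $t'$ we have

$$\sum_{i\le\bar n}K_i'^2E_i(g_t-g_{t'})^2\le2\varepsilon^2N'.\tag{A.3}$$

When $K_i'\neq0$, the conditional standard deviation of $g_{t'}(Z_i)$ is at most

$$\sigma(X_i)+C\omega(h')+\{E_iF^2I(F>T)\}^{1/2}=\sigma(x')+o(1).$$

Apply (A.1) to the centered variables $\pm K_i'g_{t'}(Z_i)$, $i\le\bar n$, with $y=(1+\varepsilon)\log h'^{-d}$. The exceptional probabilities for one block add up to at most

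$$C_\varepsilon\sum_{h'}h'^{d\varepsilon}\le C_\varepsilon\bar n^{-\nu\varepsilon},$$

which is summable over the blocks. By Lemma A.2 and (A.2), eventually

$$|\mathbb S((K'_ig_{t'})_i)|\le(\sigma(x)+C\varepsilon)\|K\|_2(2N\log h^{-d})^{1/2}.\tag{A.4}$$

It remains to treat

$$\rho_{it}=(K_i-K_i')\tilde\gamma_t(\cdot|x)+K_i'\{\tilde\gamma_t(\cdot|x)-g_t\}+K_i'(g_t-g_{t'}).$$

The difference $K_i-K_i'$ is bounded by $C\varepsilon$ and vanishes unless $|X_i-x|\le4h$. Thus (A1) and (A.3) give $\sum_iE_i\rho_{it}^2\le C\varepsilon^2N$ for large $n$. Also $|\rho_{it}|\le CT$.

Apply Lemma A.3 to $\pm\rho_{it}$, with $\bar\rho_i=CT$. The majorants satisfy the same two bounds, with larger $C$. Over all $x$, $h$ and intervals of $t$, there are at most $C_\varepsilon n^{5d+9}$ of them. Inequality (A.1) with $y=(5d+12)\log n$, together with (A.2), gives $|\mathbb S(\rho_t)|\le C\varepsilon(N\log n)^{1/2}$ eventually. Add this to (A.4) and rename $\varepsilon$. ∎

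**Proof of Proposition 3.2.** Let $\varepsilon\le1/4$, and choose $s_1$ with $(1+\varepsilon)\tau(s_1)\ge\|K\|_1$. Here $K_i$ and $N$ are computed at $\pi_n(x)$. Define

$$j_0=\lceil5\log_2n\rceil,\qquad j_{k+1}=\lceil(1+\varepsilon)j_k\rceil,\qquad\delta_k=2^{-j_k},\qquad\ell_k=\log\delta_k^{-d}.$$

Let $k^*$ be the first index with $\ell_{k^*}\ge s_1N$. For large $n$ we have $\ell_{k+1}\le(1+2\varepsilon)\ell_k$, $1\le k^*\le C_\varepsilon\log n$ and $\ell_{k^*}\le2s_1N$.

Let $B_k$ be the intersection of $R_X$ with the half-open dyadic cube of side $\delta_k$ that contains $x$. Set

$$g_{kt}(z)=\max_{0\le r\le k}\Big\{\sup_{x'\in B_r}\tilde\gamma_t(z|x')-\tilde L(z)\omega(\delta_r)\Big\}.$$

This function is measurable in $z$, nondecreasing in $t$ and bounded by $CT$. It depends on $x$ only through $B_k$. By (A1),

$$g_{kt}\le\tilde\gamma_t(\cdot|x')\le g_{kt}+\tilde L\,\omega(\delta_k),\qquad x'\in B_k.\tag{A.5}$$

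For $k\ge1$, the upper bound in (A.5) at level $k-1$ implies

$$0\le D_{kt}:=g_{kt}-g_{k-1,t}\le\tilde L\alpha_k,\qquad\alpha_k=\omega(\delta_{k-1})-\omega(\delta_k).$$

Thus each link of the chain is bounded by an increment of $\omega$, which is what preserves the constant.

Put $\alpha_0=\omega(\delta_0)$ and $D_{0t}=g_{0t}-\tilde\gamma_t(\cdot|\pi_n(x))\in[-\tilde L\alpha_0,0]$. Then

$$\tilde\gamma_t(\cdot|x)-\tilde\gamma_t(\cdot|\pi_n(x))=\sum_{k=0}^{k^*}D_{kt}+D_t^*,\qquad0\le D^*_t\le\tilde L\,\omega(\delta_{k^*}).\tag{A.6}$$

Levels with $\alpha_k=0$ contribute nothing. At the other levels, $\pm K_iD_{kt}$ lies in an interval of length $|K_i|\tilde L\alpha_k$ with one endpoint at zero. Apply Lemma A.3 with $\bar\rho_i$ equal to the upper endpoint, so that the majorants lie in the same interval. Over all $h$ and $B_k$, level $k$ has at most $Cn^9e^{\ell_k}$ majorants. Put $y_k=\ell_k+12\log n$, which is at most $3s_1N$ for large $n$. An exceptional probability $e^{-y_k}$ for each majorant is summable over majorants, levels and $n$.

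*The case $L\equiv1$.* By Lemma A.1(ii), the functions $\psi(\lambda|K|)/\lambda^2$, $0<\lambda\le\lambda(3s_1)$, are bounded and equicontinuous, and their integrals are bounded away from zero. Lemma A.2 therefore gives $\sum_i\psi(\lambda|K_i|)\le(1+\varepsilon)N\Psi(\lambda)$ for all these $\lambda$.

Take $\lambda=\lambda(y_k/N)$. By Lemma A.1(i) and Markov's inequality, outside an event of probability at most $e^{-y_k}$,

$$\mathbb S(\rho^*)\le\alpha_k\frac{y_k+(1+\varepsilon)N\Psi(\lambda)}\lambda\le(1+\varepsilon)\alpha_kN\tau(y_k/N).$$

The term $D_t^*$ contributes at most $\omega(\delta_{k^*})\sum_i|K_i|$. Hence the centered weighted sum of (A.6) is eventually bounded in absolute value by

$$(1+\varepsilon)N\Big\{\sum_{k=0}^{k^*}\alpha_k\tau(y_k/N)+\omega(\delta_{k^*})\|K\|_1\Big\}+1.\tag{A.7}$$

Concavity gives $\tau(y_k/N)\le\tau(\ell_k/N)+C(\log n/N)^{1/2}$. Moreover $\sum_k\alpha_k\le2\omega(\delta_0)\to0$ and $\ell_0\le C\log n$. At a cost of $o((N\log n)^{1/2})$, we may thus replace $y_k$ by $\ell_k$ and delete the term $k=0$.

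For $k\ge1$ we have $\alpha_k=\mu((\ell_{k-1},\ell_k])$, and $\tau(\ell_k/N)\le(1+2\varepsilon)\tau(\ell/N)$ on this interval. Similarly $\omega(\delta_{k^*})=\mu((\ell_{k^*},\infty))$, and $\|K\|_1\le(1+\varepsilon)\tau(\ell/N)$ on this half-line. So (A.7) is at most

$$(1+2\varepsilon)^2N\Omega(N)+o((N\log n)^{1/2}).$$

This proves the result with $\kappa=1$.

*General $L$.* Fix $\varepsilon=1/4$ in the construction. Since $\tilde L^2\le T^2$ and $E_i\tilde L^4\le CT^2$, (A.1) and (A.2) show that eventually

$$\sum_{i:K_i\ne0}\tilde L^2(Z_i)\le CN\tag{A.8}$$

at all marked points and all grid bandwidths.

The elementary inequality $e^{y-y^2/2}\le1+y+y^2/2$ gives, for centered $Y$,

$$E\exp\{\lambda Y-\lambda^2(Y^2+EY^2)/2\}\le1,$$

as in Bercu and Touati (2008). Apply this to $Y_i=\rho_i^*(Z_i)-E_i\rho^*_i$, with $\lambda=(y_k/N)^{1/2}/\alpha_k$. On the event (A.8) we have $\sum_i(Y_i^2+E_iY_i^2)\le C\alpha_k^2N$. So on that event, apart from a set of probability at most $e^{-y_k}$,

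$$\mathbb S(\rho^*)\le C\alpha_k(Ny_k)^{1/2}\le C\alpha_kN\tau(y_k/N).$$

By (A.8) and the Cauchy–Schwarz inequality, $D_t^*$ contributes at most $CN\omega(\delta_{k^*})$. Thus (A.7) holds up to a constant factor, and the proof ends as before. ∎

**Proof of Theorem 3.3.** We have $\hat m_t-\bar m_t=S_n/\sum_iK_i$, and $\sum_iK_i=N(1+o(1))$ uniformly. The two propositions and the uniform continuity of $f$ and $\sigma$ give (3.2).

Under (A7), Taylor's formula gives

$$|\bar m_t(x,h)-m_t(x)|\le C\Big|\sum_iW_i(x,h)(X_i-x)\Big|+Ch^2.$$

Apply Lemma A.2(i) to the coordinates of $vK(v)$, whose integrals vanish. The first term on the right is then $O(h^2+h(\log n/N)^{1/2})$. Lemma A.1(iv) now gives (3.3). ∎

**Curves built on trees.** Take decreasing powers of two $\delta_0>\delta_1>\cdots$, finite or infinite in number, and put $\ell_k=\log\delta_k^{-d}$. Start with a closed cube of side $\delta_0$. Divide each cube of level $k-1$ into cubes of side $\delta_k$, and keep every second one in each coordinate, starting from the lower corner. Each cube of level $k-1$ then has

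$$M_k=(\delta_{k-1}/2\delta_k)^d$$

children. Distinct cubes of level $k$ are at least $\delta_k$ apart.

Let $\mathcal C$ be the countable set of lower corners of all these cubes. Give each cube a label in $\{0,1\}$, and let $\xi_k(x)$ be the label of the level $k$ cube containing $x\in\mathcal C$. Choose weights $\alpha_k\ge0$ with

$$\sum_{k\ge0}\alpha_k\le1,\qquad\sum_{r\ge k}\alpha_r\le\omega(\delta_k)\quad(k\ge1).$$

Then $Z(x)=\sum_k\alpha_k\xi_k(x)$ has modulus $\omega$ on $\mathcal C$. By subadditivity, McShane's formula

$$Z(x)=\sup_{x'\in\mathcal C}\{Z(x')-\omega(|x-x'|)\}^+$$

extends it to an element of $\mathcal H$. Changing one label at level $k$ changes $Z$ by at most $\alpha_k$ at every point.

**Proof of Proposition 4.1.** It suffices to prove the bound with $1-C\varepsilon$ in place of $1-\varepsilon$, with probability tending to one, for $\varepsilon<1/8$. Let $h=a_n$. Place $M\asymp h^{-d}$ disjoint cubes of radius $2h$ in $V$, and call them windows. Set $Z=0$ when $X$ lies in the rest of $V$.

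*The law in a window.* Let the window have centre $x_0$, and put $N=nh^df(x_0)$. Build a tree whose root has lower corner $x_0$, with $\delta_k=2^{-j_k}$ and

$$j_0=\lceil5\log_2n\rceil,\qquad j_1=\lceil j_0/\varepsilon\rceil,\qquad j_{k+1}=\lceil(1+\varepsilon)j_k\rceil\quad(k\ge1).$$

Stop at the first $k^*$ with $\ell_{k^*}\ge s_1N$, where $s_1$ is as in the proof of Proposition 3.2. For large $n$ and all $k\ge1$,

$$\log(M_1\cdots M_k)=(j_k-j_0-k)\,d\log2\ge(1-2\varepsilon)\ell_k.\tag{A.9}$$

Take $\alpha_0=1-\omega(\delta_1)$, $\alpha_{k^*}=\omega(\delta_{k^*})$, and $\alpha_k=\omega(\delta_k)-\omega(\delta_{k+1})$ for $0<k<k^*$. Put $\lambda_k=\lambda((1-4\varepsilon)\ell_k/N)$.

Given $X=u$ in the window, let $w=K((x_0-u)/h)$ and $y_k=\lambda_k|w|$. Attach to the cubes variables $\zeta$, equal to $1$ at the root. Given its parent, each child at level $k$ independently takes one of the values $a(y_k),b(y_k)$, with mean equal to the parent's value. This is possible because the intervals $[a(y_k),b(y_k)]$ contain $1$ and increase with $k$. Along each branch, $\zeta$ is a martingale.

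At levels $k\ge1$, the label is $I(\zeta=b(y_k))$ if $w>0$, it is $I(\zeta=a(y_k))$ if $w<0$, and it is $0$ if $w=0$. The root label is an independent fair coin. This defines the law of $Z$ given $X=u$.

Let $K_i=K((x_0-X_i)/h)$. Every $x\in\mathcal C$ is within $n^{-5}$ of $x_0$, so

$$S_n(x,h)=\alpha_0\sum_iK_i(\xi_{i0}-\tfrac12)+Y(x)+o(1),\qquad Y(x)=\sum_{k=1}^{k^*}\alpha_k\sum_iK_i\{\xi_{ik}(x)-E_i\xi_{ik}(x)\}.\tag{A.10}$$

*Choice of a window.* We use Kolmogorov's lower exponential bound (Stout, 1974, Theorem 5.2.2). It states that if a sum of independent centered variables bounded by $B$ has variance $s^2$, then it exceeds $qs$ with probability at least $\exp\{-(1+\varepsilon)q^2/2\}$, provided $q$ is large enough and $qB/s$ is small enough in terms of $\varepsilon$.

Apply this to the first sum in (A.10). Here $s^2\sim N\|K\|_2^2/4$, and we take $q=(1-\varepsilon)(2\log M)^{1/2}=o(N^{1/2})$. The probability is at least $M^{-1+\varepsilon}$, and the windows are independent. So, with probability tending to one, some window satisfies

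$$\sum_iK_i(\xi_{i0}-\tfrac12)\ge(1-2\varepsilon)\|K\|_2\big(\tfrac12N\log h^{-d}\big)^{1/2}.\tag{A.11}$$

Select the first such window. This choice is independent of the variables $\zeta$, and the estimates below are uniform over windows.

*Change of measure on one branch.* For $x\in\mathcal C$, put $\Lambda_k(x)=\sum_i\log\zeta_{ik}(x)$, where the sum is over the observations in the window. Let $Q$ have density $\exp\Lambda_{k^*}(x)$ with respect to $P$. Under $Q$ the observations remain independent. By the martingale property, the density of the first $k$ levels of the branch is $\exp\Lambda_k(x)$.

Lemmas A.1 and A.2 give, uniformly in $k$,

$$E_Q\Lambda_k=\sum_i\chi(\lambda_k|K_i|)\sim NJ(\lambda_k)=(1-4\varepsilon)\ell_k,\qquad\operatorname{Var}_Q\Lambda_k\le\lambda_k^2\sum_iK_i^2\le C_\varepsilon\ell_k.$$

The last step uses $J(\lambda)\ge\lambda^2/C_\varepsilon$ for $\lambda\le\lambda(2s_1)$. In the same way,

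$$E_QY=\sum_{k\ge1}\alpha_k\sum_i|K_i|\psi'(\lambda_k|K_i|)=(1+o(1))N\sum_{k\ge1}\alpha_k\,\tau\big((1-4\varepsilon)\ell_k/N\big),$$

and $\operatorname{Var}_QY\le\omega^2(\delta_1)\sum_iK_i^2=o(N)$.

By concavity of $\tau$ and the choice of $s_1$, the last sum over $k$ is at least $(1-C\varepsilon)\int_{(\ell_1,\infty)}\tau(\ell/N)\mu(d\ell)$. The omitted part of $\Omega(N)$ is at most

$$CN^{-1/2}\int_{(0,\ell_1]}\ell^{1/2}\mu(d\ell)=o((\ell_1/N)^{1/2}),$$

because $\mu$ is finite. Therefore

$$E_QY\ge(1-C\varepsilon)N\Omega(N)-o((N\log n)^{1/2}).\tag{A.12}$$

Define the event

$$A_x=\{\Lambda_k(x)\le(1-3\varepsilon)\ell_k\text{ for }1\le k\le k^*\}\cap\{Y(x)\ge E_QY-N^{1/2}\}.$$

Since $\sum_{k\ge1}\ell_k^{-1}\to0$, Chebyshev's inequality gives $Q(A_x)\to1$. Neither $Q(A_x)$ nor $E_QY$ depends on $x$.

*Choice of a branch.* Let $\Theta$ be the average of $\exp\{\Lambda_{k^*}(x)\}I(A_x)$ over $x\in\mathcal C$. Then $E\Theta=Q(A_x)\to1$.

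Consider two branches whose last common cube has level $k$. They are conditionally independent given their common part. If $k=0$, the expected product of their terms in $\Theta$ is at most one. If $k\ge1$, it is at most

$$E\big[e^{2\Lambda_k}I(\Lambda_k\le(1-3\varepsilon)\ell_k)\big]\le e^{(1-3\varepsilon)\ell_k}.$$

The proportion of such pairs is at most $(M_1\cdots M_k)^{-1}$. By (A.9),

$$E\Theta^2\le1+\sum_{k\ge1}e^{-\varepsilon\ell_k}\to1.$$

Hence $P(\Theta>0)\ge(E\Theta)^2/E\Theta^2\to1$, so some $A_x$ occurs with probability tending to one.

At such an $x$, combine (A.10)–(A.12) and divide by the sum of the kernel weights, which is $N(1+o(1))$. This gives

$$\hat m-\bar m\ge(1-C\varepsilon)r_n(f(x_0))\ge(1-C\varepsilon)r_n\big(\max_Vf\big).$$

Integrating over the design completes the proof. ∎

**Proof of Proposition 4.2.** Build an infinite tree inside $R_X$ with $\delta_k=\delta_0^{2^k}$, where $\delta_0\le1/4$ and $\omega(\delta_0)\le1/2$. Then $M_k\ge e^{\ell_k/4}$. Take $\alpha_0=1/2$ and $\alpha_k=\omega(\delta_k)-\omega(\delta_{k+1})$ for $k\ge1$. Under $P_0$, let all labels be independent fair coins, independent of $X$, and put $m_0(x)=E_0Z(x)$. We show that $P_0$ has the stated property by comparing it with nearby laws.

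Write $h=a_n$ and, in this proof, $N=nh^d$. Let $k_1$ be the last level with $\delta_{k_1}\ge2h$, so that $\ell_{k_1}\asymp\log n$. Choose $k^*\ge k_1$ with $\omega(\delta_{k^*+1})\le N^{-1/2}$. For a small constant $c_0>0$, put

$$\theta_0=c_0(\ell_{k_1}/N)^{1/2},\qquad\theta_k=c_0\min(\ell_k/N,1)^{1/2}\quad(k_1\le k\le k^*),$$

and $\theta_k=0$ otherwise. Since $\ell_{k+1}=2\ell_k$, Lemma A.1 gives

$$\Delta_n:=\tfrac12\sum_k\alpha_k\theta_k\asymp c_0r_n.\tag{A.13}$$

Let $\phi$ be continuous and supported in $[-1,1]^d$, with $|\phi|\le1$. For each lower corner $v$ of a level $k^*$ cube, put $\phi_v(u)=\phi((v-u)/h)$. Define $P_v$ by letting $\xi_k(v)$ equal one with probability $(1+\theta_k\phi_v(u))/2$ given $X=u$. The other labels remain fair, and all labels remain conditionally independent. Then

$$E_v[Z(v)\mid X=u]=m_0(v)+\Delta_n\phi_v(u).\tag{A.14}$$

Let $\mathcal L_v$ be the likelihood ratio of the labels of the sample, given the design. If the last common cube of $v$ and $v'$ has level $r\le k^*$, then

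$$E_0\mathcal L_v\mathcal L_{v'}=\prod_{i\le n}\prod_{k\le r}\{1+\theta_k^2\phi_v(X_i)\phi_{v'}(X_i)\},$$

where we take $r=k^*$ if $v=v'$. For $r<k_1$ this equals one, because $|v-v'|\ge2h$. For $r\ge k_1$ it is at most

$$\exp\Big(CN\sum_{k\le r}\theta_k^2\Big)\le\exp(3Cc_0^2\ell_r)\le e^{\ell_r/8}$$

if $c_0$ is small. The proportion of pairs with a given $r\ge k_1$ is at most $e^{-\ell_r/4}$. So the average $\bar{\mathcal L}$ of the $\mathcal L_v$ satisfies

$$E_0(\bar{\mathcal L}-1)^2\le\sum_{r\ge k_1}e^{-\ell_r/8}\to0.$$

After integration over the design, the uniform mixture $\bar P_n$ of the laws $P_v^{\otimes n}$ therefore satisfies

$$\|\bar P_n-P_0^{\otimes n}\|_{TV}\to0.\tag{A.15}$$

Now take $\phi=K/\|K\|_\infty$. By (A.14), Lemma A.2 and Chebyshev's inequality, under $P_v$,

$$\hat m(v,h)-m_0(v)=\Delta_n\big(\|K\|_2^2/\|K\|_\infty+o_P(1)\big)+O_P(N^{-1/2}),$$

uniformly in $v$. Since $N^{1/2}\Delta_n\to\infty$, the event $\{\sup_{R_X}|\hat m-m_0|\ge c\,r_n\}$ has $\bar P_n$-probability tending to one for some $c>0$. By (A.15), the same holds under $P_0$. ∎

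**Proof of Theorem 4.3.** The inequality is (3.2) with $\sigma=1/2$ and $\kappa=1$.

For equality, choose disjoint closed cubes $V_j\subset R_X$ that converge to a minimizer of $f$. Choose increasing integers $n_j$ in the prescribed set, so large that Proposition 4.1 applies to $V_j$ with $\varepsilon=2^{-j}$ and $n=n_j$. Use the resulting conditional law on $V_j$, and set $Z=0$ when $X$ is outside all these cubes.

By Lemma A.1(iv), $r_n(c')\ge(c/c')r_n(c)$ for $c'\ge c$. Hence $r_{n_j}(\max_{V_j}f)/r_{n_j}\to1$. The Borel–Cantelli lemma completes the proof. ∎

**Proof of Theorem 4.4.** Modify the construction in Proposition 4.2 in three ways.

1. Stop the tree at the first $k^*$ with $\ell_{k^*}\ge N$, and give that level the weight $\omega(\delta_{k^*})$.
2. Multiply every $\theta_k$ by $\min(1,h^2/r_n)$.
3. Take $\phi$ twice continuously differentiable, with $\phi(0)=1$.

Relations (A.14) and (A.15) are proved as before. We now have $\Delta_n\asymp c_0\min(h^2,r_n)$ and $\sum_k\theta_k\le C$.

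We check that $P_v\in\mathcal P$. For any $x$, the mean of $Z(x)$ is a multilinear function of the success probabilities of the labels $\xi_k(v)$. Its derivative in the $k$th probability is bounded by $\alpha_k$. Each mixed second derivative involving that probability is bounded by $2\alpha_k$. Thus $m(u|x)=G_x(\phi_v(u))$, where on $[-1,1]$

$$|G_x'|\le\Delta_n,\qquad|G_x''|\le\Delta_n\sum_k\theta_k\le C\Delta_n.$$

The first and second derivatives in $u$ are therefore bounded by $C\Delta_n/h^2$, which is at most one for small $c_0$. Clearly $P_0\in\mathcal P$ as well.

By (A.14), the targets under $P_0$ and $P_v$ differ by $\Delta_n$ at $v$. Consider the event $\{\sup_{R_X}|\tilde m-m_0|<\Delta_n/2\}$. If its probability under $P_0$ is at most $1/2$, the lower bound holds at $P_0$. Otherwise, by (A.15), its probability under some $P_v$ is at least $1/2-o(1)$. On this event the error under $P_v$ exceeds $\Delta_n/2$.

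For the upper bound, no truncation is needed in Example 2.3, and we may take $\sigma=1/2$. The conditional probability bounds in Propositions 3.1 and 3.2, and the sample sizes from which they hold, then do not depend on the law of $Z$ given $X$. The bias bound is also uniform over $\mathcal P$. Hence (3.3) holds in probability uniformly over $\mathcal P$. ∎

**Proof of Corollary 4.5.** By Lemma A.1(iv), $r_n$ has the order (1.2) with $h=a_n$. Moreover,

$$\Phi(n^{\eta'})\le\Phi(na_n^d)\le\Phi(n).$$

So $\Phi(na_n^d)/(\log n)^{1/2}$ is bounded, or tends to zero, exactly when $\Phi(r)/(\log r)^{1/2}$ does. Sufficiency in (i) and (ii) follows from Theorem 3.3. Necessity in (i) follows from Proposition 4.2. For necessity in (ii), apply Theorem 4.3 along an infinite set on which the first ratio is bounded away from zero.

For (iii), apply Theorem 4.4 with a symmetric kernel, $\eta=1/(5+d)$ and $a_n=B(\log n/n)^{1/(4+d)}$, where $B>0$. Under (1.3) we have $r_n\asymp a_n^2$, so the W.A.E. attains the stated rate. If (1.3) fails, then $r_n\ge a_n^2$ for infinitely many $n$. For those $n$, the lower bound is $cB^2(\log n/n)^{2/(4+d)}$, with $c$ independent of $B$. Since $B$ is arbitrary, no estimator attains the stated rate. ∎
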